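# Inferring Causal Structure for Undersampled Dynamic Graphs of Unknown Order Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the inverse of marginalization for dynamic causal graphs. A system with finitely many variables and edge-lags is measured once every $u$ steps. We ask whether its conditional independence facts, or even its complete measured graph, rule out that $A$ causes $B$. For every fixed $u\ge3$, we prove that no algorithm answers this question when the Markov order of the candidate explanations is unbounded. This holds for systems of 56 variables, all of them measured. It also holds at Markov order one if the number of unobserved variables is unbounded.

## 1. Background and Terminology

**1.1. Introduction.** Time series are often recorded more slowly than the underlying system evolves, and this can hide causal connections. Suppose the only edge of a system is $A\to B$, with a lag of one step, and we record every third step. The recorded values of $A$ and $B$ are then independent. Some conclusions survive undersampling, however. If successive measurements of $A$ are dependent and those of $B$ are independent, then $A$ cannot cause $B$ at any lag, since $B$ would inherit the dependence. We would like an algorithm that finds all valid conclusions of this kind.

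Davis, Kummerfeld, Danks and Plis [4] treat the forward problem for fully sampled systems: they compute the sets of directed and bi-directed edge-lags that remain when variables are hidden. Gerhardus et al. [7] compute marginal graphs on finite time windows, and Gerhardus [6] characterizes the ancestral graphs that arise on such windows. In the backward direction, Salehkaleybar et al. [15] show that minimizing the number of hidden variables is NP-hard.

The closest work concerns undersampled systems of Markov order one without hidden variables. These admit complete search algorithms [3, 10, 13]. Hyttinen et al. [10] prove that matching the measured directed edges is NP-complete, and they name hidden variables as the next case to treat.

We show that, at any fixed rate $u\ge3$, completeness becomes impossible once either restriction is dropped: that is, once the Markov order or the number of hidden variables is unbounded. When explanations are required to be finite, the valid conclusions are not even recursively enumerable. So there is no analogue of the complete orientation rules known for static graphs [17]. Unlike the undecidability of implication among probabilistic independence statements [12], this result involves only d-separation.

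The proof uses the phases of the sampling cycle to split one system into parts that are never measured together, much as in studies with overlapping variables [16]. The unknown lags between these parts then carry a computation. The simulation follows the pattern of the domino problem [1, 9]. That addition on unknown sets of integers can express computations is known from [5, 11]; we prove the restricted form that we need.

**1.2. Assumptions.** We count time in measurement intervals, so one step of a system sampled at rate $u$ has length $1/u$. A *dynamic graph at rate $u$* has a finite set $W$ of variables. For each ordered pair $U,U'$ it has a finite set of *edge-lags*, which are positive multiples of $1/u$. Its nodes are the $U^t$ with $t\in\frac1u\mathbb Z$, and each lag $\ell$ gives the edges $U^t\to U'^{\,t+\ell}$ for all $t$. The *Markov order* is the largest lag, counted in steps. A node is *measured* if its time is an integer.

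As usual, the Markov and faithfulness assumptions identify conditional independence with d-separation. We therefore work with graphs alone.

A *generalized* dynamic graph may have infinitely many variables, infinite lag sets, and lags equal to zero, provided that its graph of nodes is acyclic. We call it *finite* if it has finitely many variables and lags.

**1.3. Mathematical Notation.** Following [4], $\oplus$ and $\ominus$ denote the elementwise sum and difference of sets. We take $\mathbb N=\{0,1,\dots\}$. We write $x\leadsto y$ if node $x$ is an ancestor of node $y$, allowing $x=y$. Variable $A$ *causes* $B$ if $A^0\leadsto B^\lambda$ for some $\lambda$.

A path is *open* given a set $S$ if none of its non-colliders lies in $S$ and each of its colliders is an ancestor of a member of $S$. We write $x\perp y\mid S$ if no open path joins $x$ and $y$. The *separation facts* of a graph are the true statements and true negations of this form in which $x$, $y$ and the members of the finite set $S$ are measured.

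The *marginal* on a set $O$ of nodes has two kinds of edge:

- $x\to y$, if a directed path from $x$ to $y$ has no interior node in $O$;
- $x\leftrightarrow y$, for $x\ne y$, if some node outside $O$ has such paths to both $x$ and $y$.

This is the usual latent projection, and it determines all d-separations among nodes of $O$ ([14]; see [7, §2.2]). The *measured graph* is the marginal on the measured nodes. It is a compressed graph in the sense of [4], and its lag sets may be infinite.

We will use three standard facts. For the third, see [2].

**Lemma 1.1.** *The following hold in any generalized dynamic graph.*

(a) *Every node on a path between $x$ and $y$ that is open given $S$ is an ancestor of $x$, of $y$, or of a member of $S$.*

(b) *If $x\perp y\mid S$, then every common ancestor of $x$ and $y$ is an ancestor of a member of $S$.*

(c) *Suppose $x\perp y\mid S\cup\{z\}$ and $x\not\perp y\mid S$. If $z$ is strictly later than $x$ and than every member of $S$, then $z\leadsto y$.*

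*Proof.* For (a), follow outgoing edges along the path until an endpoint or a collider is reached. If (b) failed, the directed paths from the common ancestor would avoid $S$, and their union would contain an open path. For (c), a path that is open given $S$ must contain $z$, since otherwise it would stay open given $S\cup\{z\}$. Now apply (a) and the time order. □

In the situation of (c), we say that the two facts *certify* $z\leadsto y$.

**1.4. Formal Statement of the Backward Inference Problem.** Let $\mathcal G$ be a dynamic graph on $W$. We use two extreme notions of a rival explanation.

- A *strict explanation* of $\mathcal G$ is a dynamic graph with the same variables, the same rate and the same measured graph.
- A *weak explanation* of $\mathcal G$ is a generalized dynamic graph, at any rate and with any additional unobserved variables, in which all separation facts of $\mathcal G$ hold.

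Every strict explanation is a weak one. The backward inference problem is to decide, given $\mathcal G$, whether $A$ causes $B$ in some explanation of $\mathcal G$. Supplying $\mathcal G$ itself gives the algorithm a finite and exact description of the data. Our result will cover both notions of explanation and every notion between them.

## 2. Additive Coloring Rules

A *coloring* is a function $c$ from $\mathbb N$ to a finite set. In this section we encode a computation by prescribing an initial segment of $c$, forbidding some pairs $(c(n),c(n+1))$, and forbidding some triples $(c(a),c(b),c(a+b))$.

**2.1. The Machine.** Fix a deterministic Turing machine $\mathcal M$ whose accepted and rejected inputs are recursively inseparable. That is, no decidable set contains all the accepted inputs and none of the rejected ones. For example, $\mathcal M$ may run its input on itself, accepting if the output is 0 and rejecting if it is 1.

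We assume that $\mathcal M$ has a one-way tape, never leaves it, never writes a blank, and does not start in a halting state. A halting configuration repeats forever. The scanned cell carries the state as part of its symbol and counts as nonblank. On input $w$, the nonblank cells of configuration $s$ then form a prefix of length at most $|w|+1+s$. The next symbol of a cell is a fixed function $f$ of its left neighbor, itself and its right neighbor. The left neighbor of the first cell is a wall symbol.

**2.2. The Intended Coloring.** Define
$$p_0=7,\qquad p_1=9,\qquad p_2=12,\qquad p_{k+3}=p_{k+1}+p_k.$$
*Row $k$* is the interval $[p_k,p_{k+1})$. Its length $g_k$ runs through $2,3,4,5,7,9,12,\dots$ and obeys the same recurrence. Thus $g_k$ is increasing, $g_k\ge k+2$, and $g_k=p_{k-4}$ for $k\ge4$. This gives the following fact.

**(2.1)** If $b$ lies in a row of index at most $k-5$, then $b<g_k$. For $a$ in row $k$, the sum $a+b$ then lies in row $k$ or $k+1$, and it lies in row $k$ when $a=p_k$.

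The colors are *idle*, *off*, and the *active* colors. An active color consists of a phase in $\mathbb Z/6$, a flag that may be set, and three symbols called left, own and right. The symbols are those of $\mathcal M$, the wall, and a new symbol *wait*.

Given $w$, put $k_0=|w|+5$ and define a coloring $c^*$ as follows.

- Positions below 7 are idle.
- A position in row $k$ has phase $k\bmod6$, and it is flagged exactly when it equals $p_k$.
- In rows $k<k_0$, every own symbol is wait. In a row $k\ge k_0$, the own symbols spell the first $g_k$ cells of configuration $\lfloor(k-k_0)/2\rfloor$.
- The left and right symbols copy the neighbors' own symbols, with a wall at the left end of each row and a blank at its right end.

For $k\ge k_0$, the configurations in rows $k$ and $k+2$ both have fewer than $g_k$ nonblank cells.

**2.3. The Rules.** A coloring is *valid for $w$* if it agrees with $c^*$ below $p_{k_0+2}$ and obeys the rules below, which do not depend on $w$. The first two concern consecutive positions.

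- **(P1)** Idle never follows an active color. Off may follow only off or a color whose own symbol is accepting. No color with a rejecting own symbol occurs.
- **(P2)** Suppose both colors are active. If the second is flagged, the phase increases by one, the first has a blank as right symbol, and the second has a wall as left symbol. Otherwise the phase is unchanged, each color records the other's own symbol correctly, and a blank own symbol is followed by a blank.

The remaining rules apply whenever $a$, $b$ and $a+b$ are all active, for each $i\in\mathbb Z/6$.

- **(T1)** If $a$ and $b$ are flagged with phases $i$ and $i+1$, then $a+b$ does not have phase $i+2$.
- **(T2)** If $a$ and $a+b$ are flagged with phases $i+1$ and $i+3$, then $b$ does not have phase $i-3$, $i-2$ or $i-1$.
- **(T3)** Suppose $a$ has phase $i+1$ and an own symbol other than wait, $b$ is flagged with phase $i$, and $a+b$ has phase $i+3$. Then the own symbol of $a+b$ is $f$ applied to the three symbols of $a$.

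The constant coloring off obeys all five rules. It fails only on the initial segment.

**Lemma 2.1.**

(a) *If $\mathcal M$ accepts $w$, some valid coloring is eventually off.*

(b) *If $\mathcal M$ does not accept $w$, no valid coloring is eventually periodic.*

(c) *If $\mathcal M$ rejects $w$, the requirements are already contradictory on a finite initial segment.*

*Proof.* The coloring $c^*$ obeys (P2) by construction. We check the triple rules.

For (T1), let $a=p_k$ and $b=p_l$ with $l\equiv k+1\pmod 6$. If $l=k+1$, then $a+b=p_{k+3}$. Otherwise $|l-k|\ge5$, and (2.1) puts $a+b$ in row $\max(k,l)$. In neither case is the phase $i+2$.

For (T2), let $a=p_k$ and $a+b=p_l$ with $l\equiv k+2$. If $l=k+2$, then $b=p_{k-1}$ has phase $i$, unless $k=0$, when $b=5$ is idle. Otherwise $l\ge k+8$, so $a<g_{l-1}$. Then $b$ lies in row $l-1$ and has phase $i+2$.

For (T3), let $a$ lie in row $k$ and let $b=p_l$ with $l\equiv k-1$. If $l\ge k+5$, then $a+b$ has phase $i$. If $l\le k-7$, it has phase $i+1$ or $i+2$. So the rule applies only when $l=k-1$. Then $a+b$ occupies the same column in row $k+2$ as $a$ does in row $k$, and the rule holds.

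If $w$ is accepted, follow $c^*$ through the first accepting own symbol and use off afterwards. This proves (a).

Now suppose that $w$ is not accepted and $c$ is valid. We show by induction on $n\ge p_{k_0+2}$ that $c(n)$ is active and agrees with $c^*(n)$ in phase, flag and own symbol. By (P2), the induction hypothesis gives complete agreement up to $n-2$. By (P1), $c(n)$ is active. Let $n-1$ lie in row $k+2$. Two cases follow.

1. If $n=p_{k+3}$, apply (T1) to $p_k$ and $p_{k+1}$. The phase must change at $n$, so $n$ is flagged.
2. If $n<p_{k+3}$, then $b=n-p_{k+1}$ lies strictly between $g_{k+1}=p_{k-3}$ and $p_k$. A flag at $n$ would violate (T2).

So the flag and phase are correct. For the own symbol, write $n=p_{h+2}+j$ with $0\le j<g_{h+2}$ and $h\ge k_0$. If $j<g_h$, apply (T3) to $a=p_h+j$ and $b=p_{h-1}$. If $j\ge g_h$, the preceding own symbol is blank, so (P2) forces a blank, as in $c^*$. This completes the induction.

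The flags of $c$ are therefore exactly the $p_k$, whose gaps are unbounded. This proves (b). If $w$ is rejected, the induction forces a rejecting symbol after finitely many steps, contrary to (P1). This proves (c). □

## 3. Encoding Colorings as Edge-Lag Sets

We now build graphs whose lags contain a coloring, but which have three marginals that do not depend on it.

**3.1. Lag Sets.** Number the colors $1,\dots,q$, with off numbered 1. Put $r=2q+2$ and $K=r^3$. A *digit* is an integer in $[0,r-1]$. The digits $1,\dots,q$ stand for colors, $0$ and $q+1$ are padding, and $q+2,\dots,2q+1$ are *markers*. For $j=1,2,3$ and a coloring $c$, define
$$
\begin{aligned}
e_j(n,s)&=1+Kn+r^{j-1}s,\\
X_j(c)&=\{e_j(n,s): n\in\mathbb N,\ s\in\{0,c(n),q+1\}\}\cup\{e_j(0,q+2)\},\\
F_j&=\{1+r^{j-1}i:0\le i<q\},\\
L_j&=\{1+e_j(n,s):n\in\mathbb N,\ 0\le s\le2q\}\cup\{1+e_j(0,2q+1)\}.
\end{aligned}
$$
Adding $F_j$ spreads each digit over $q$ consecutive values. The padding digits cover $[0,2q]\setminus\{q\}$, and any color covers $q$. Hence
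$$X_j(c)\oplus F_j=L_j\qquad\text{for every }c.\tag{3.1}$$
Deleting the marker lag $e_j(0,q+2)$ removes only $1+e_j(0,2q+1)$ from this sum.

With $\delta=n_3-n_1-n_2$, we have
$$e_3(n_3,s_3)-e_1(n_1,s_1)-e_2(n_2,s_2)-1=K\delta+r^2s_3-rs_2-s_1-2.\tag{3.2}$$
The right side determines $(s_1,s_2,s_3,\delta)$, as one sees by reducing it modulo $r$, $r^2$ and $r^3$ in turn. Let $D$ be the set of its values on the following quadruples. Here $\sigma,\tau,\rho$ are colors, and each $*$ ranges over all markers.

| Quadruple | Included when |
|---|---|
| $(\sigma,*,\rho,0)$ and $(*,\sigma,\rho,0)$ | $\sigma\ne\rho$ |
| $(*,*,\rho,n)$ | $0\le n<p_{k_0+2}$ and $\rho\ne c^*(n)$ |
| $(\sigma,*,\rho,1)$ | the pair $(\sigma,\rho)$ is forbidden |
| $(\sigma,\tau,\rho,0)$ | the triple $(\sigma,\tau,\rho)$ is forbidden |

The set $D$ is finite and computable from $w$. We say that three lag sets $X_1,X_2,X_3$ *avoid $D$* if $x_3-x_1-x_2-1\notin D$ whenever $x_j\in X_j$.

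**Lemma 3.1.**

(a) *If $c$ is valid, the sets $X_j(c)$ avoid $D$.*

(b) *If $c$ is constantly off, they avoid $D$ once the marker lag is deleted from $X_1(c)$.*

(c) *Let $c_1,c_2,c_3$ be colorings. Suppose that each $X_j$ contains $e_j(n,c_j(n))$ for all $n$, and contains $e_j(0,s)$ for some marker $s$. If these sets avoid $D$, then the three colorings are equal and valid.*

*Proof.* In $X_j(c)$, a marker occurs only with $n=0$, and the only color that occurs with $n$ is $c(n)$. Since (3.2) determines its quadruple, a value in $D$ would exhibit a violation of validity. This proves (a).

In (b), the first digit cannot be a marker, and every color is off. No quadruple in the table has this form.

For (c), apply the first line of the table with $(n_1,n_2,n_3)=(n,0,n)$ and $(0,n,n)$. This gives $c_1=c_3=c_2$. Now apply the other three lines with $(0,0,n)$, $(n,0,n+1)$ and $(a,b,a+b)$ respectively. They give the initial segment, the pair rules and the triple rules. □

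**3.2. Plans.** A *plan* is a generalized dynamic graph at rate 1 on the following 50 variables, which are divided into three levels.

| Level | Variables |
|---|---|
| 0 | $I,\ R,\ T_1,\ T_3,\ E$, and 32 mask variables |
| 1 | $J,\ M,\ Y,\ C_1,\ T_1',\ T_2,\ T_3'$ |
| 2 | $Z,\ V,\ C_2,\ C_3,\ T_2',\ T_3''$ |

Put $(P_1,Q_1)=(R,M)$, $(P_2,Q_2)=(Y,Z)$ and $(P_3,Q_3)=(R,V)$. The paths from $P_j$ to $Q_j$ will carry the lags $X_j(c)$. The quantity (3.2) is then the lag of a trek
$$Z\Leftarrow Y\leftarrow M\Leftarrow R\Rightarrow V,$$
where the double arrows stand for those paths. The variable $T_j$ witnesses that they exist.

All plans share the following *common edges*.

1. $I\to R$, $J\to Y$ and $M\to Y$ have lag 1.
2. For each $j$, the edge $Q_j\to T_j$ has lags $F_j$, the edge $C_j\to C_j$ has lag $K$, and the edge $C_j\to Q_j$ has lags $e_j(0,s)$ for $s\in\{0,1,q+1\}$.
3. $E\to E$ has lag $K$, and $E\to T_3$ has lag 1. Both $E\to M$ and $E\to C_1$ have lags $1,\dots,K$.
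4. $T_2\to T_2'$, $T_3\to T_3'$ and $T_3'\to T_3''$ have lag 0.
5. The mask edges are defined next.

Let $\Omega=\{Z,C_2,V,C_3\}$. Call two nodes of these variables a *harmful pair* if, using the edges in item 2, one is an ancestor of some $Z^t$ and the other is an ancestor of $V^{t+\ell}$ with $\ell\in D$. All other pairs are *harmless*. In particular, two nodes of the same variable are harmless.

For $U,U'\in\Omega$, let $h(U,U')$ be the set of $\ell\ge0$ for which $U^0$ and $U'^{\,\ell}$ are harmless. The harmful lags form the elementwise sum of a finite set with one of $\{0\}$, $K\mathbb N$, $-K\mathbb N$ or $K\mathbb Z$. So we can compute $b\ge1$ such that $h(U,U')$ has period $K$ from $b$ onward.

Each of the 16 ordered pairs $(U,U')$ gets its own two mask variables $H,\bar H$, with these edges:

- $H\to U$ and $H\to\bar H$ have lag 1, and $\bar H\to\bar H$ has lag $K$;
- $H\to U'$ has the lags $1+\ell$ for $\ell\in h(U,U')$ with $\ell<b$;
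- $\bar H\to U'$ has the lags in $h(U,U')\cap[b,b+K)$.

Paths from $H^0$ first enter $\Omega$ exactly at $U^1$ and at the nodes $U'^{\,1+\ell}$ with $\ell\in h(U,U')$. Thus the masks supply a common cause for every harmless pair, and their paths never enter $\Omega$ at a harmful pair.

We use two kinds of plan.

*The plan $\Gamma_c$.* Let $c$ be off from some $n_0\ge1$ onward. To the common edges add $T_1\to T_1'$ with lag 0. For each $j$, add $P_j\to C_j$ with lag $Kn_0$, and add $P_j\to Q_j$ with those lags $e_j(n,s)\in X_j(c)$ that have $n<n_0$. The paths from $P_j$ to $Q_j$ then have exactly the lags $X_j(c)$.

*The plan $\Gamma_0$.* Start with the plan of the constant coloring off, taking $n_0=1$, and make two changes.

- Delete the marker lag from $R\to M$, and add $R\to T_1$ with lag $1+e_1(0,2q+1)$.
- Delete $T_1\to T_1'$, and add $M\to T_1'$ with lags $F_1$.

Both plans are finite, and $\Gamma_0$ is computable from $w$. By (3.1) and the remark after it, the paths from $P_j$ to $T_j$ have exactly the lags $L_j$ in both plans.

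**3.3. Marginals on the Three Levels.** In the next two lemmas, $c$ is any valid coloring that is eventually off.

**Lemma 3.2.** *In $\Gamma_0$, and in any such $\Gamma_c$, the nodes $Z^t$ and $V^{t+\ell}$ have no common ancestor when $\ell\in D$.*

*Proof.* A common ancestor must be a node of $I$, of $R$, or of a mask variable. The masks are excluded by construction. Paths from $I$ pass through a single node of $R$. Treks from $R$ have the lags (3.2), so Lemma 3.1(a) and (b) apply. □

**Lemma 3.3.** *On each of the three levels, $\Gamma_c$ and $\Gamma_0$ have the same marginal.*

*Proof.* The plans differ only in edges out of $R$, edges out of $Y$, and edges into $T_1'$.

*Level 0.* Neither $Y$ nor $T_1'$ has a descendant on this level. The edges out of $R$ contribute $R\to T_1$ with lags $L_1$ and $R\to T_3$ with lags $L_3$, in both plans.

*Level 1.* In both plans the marginal has $M\to T_1'$ with lags $F_1$ and $Y\to T_2$ with lags $L_2$, and there is no bi-directed edge at $T_1'$. The edges out of $R$ can only contribute bi-directed edges among nodes of $M$, $C_1$ and $T_3'$. The common edges already produce all of these. Indeed, $E$ joins every pair that includes a node of $M$ or $C_1$, and the mask for $(V,V)$ joins every two nodes of $T_3'$.

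*Level 2.* Every directed edge of the marginal comes from common edges. Among the variables of $\Omega$, the masks join every harmless pair by a bi-directed edge, and Lemma 3.2 shows that no harmful pair is joined. There is no bi-directed edge at $T_2'$. Those at $T_3''$ come from $E$. In both plans they join two nodes of $T_3''$ when their times differ by a multiple of $K$. They also join every node of $T_3''$ to every node of $Z$ and $C_2$, because $E$ reaches these variables through $M$ and $Y$ at all sufficiently large lags. □

## 4. The Undersampling Construction

Fix $u\ge3$, and put $\varepsilon=1/u$ and $\mu=1024$. We now arrange that sampling at rate $u$ shows only one level of a plan at a time.

**4.1. Stretching a Plan.** Write $\operatorname{lv}(U)$ for the level of $U$. Replace each lag $\ell$ of each edge $U\to U'$ by
$$\mu\ell+(\operatorname{lv}(U')-\operatorname{lv}(U))\,\varepsilon.$$
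The edges of lag 0 raise the level by one, so they receive lag $\varepsilon$. All new lags are therefore positive.

The stretched graph is a disjoint union of copies of the plan, which we call *sheets*. For $\theta\in\varepsilon\mathbb Z\cap[0,\mu)$, sheet $\theta$ places the plan node $U^t$ at time $\mu t+\operatorname{lv}(U)\varepsilon+\theta$. Because $u\ge3$, the measured nodes of a sheet are either one entire level or none. Two measured nodes in the same sheet have times congruent modulo $\mu$.

**4.2. Adding $A$ and $B$.** Let $(U_m,U_m')$, for $m=1,\dots,4$, be the four *relay pairs*
$$(T_1,T_1'),\qquad(T_2,T_2'),\qquad(T_3,T_3'),\qquad(T_3',T_3'').$$
Put $\alpha_m=4^m$ and $\beta_m=2\cdot4^m$. These eight *offsets* are the powers of two from 4 to 512. They are distinct modulo $\mu$, and for offsets $\gamma,\gamma'$,
$$\gamma'-\gamma\equiv\beta_m-\alpha_m\pmod\mu\quad\Longrightarrow\quad(\gamma,\gamma')=(\alpha_m,\beta_m).\tag{4.1}$$
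To see this, note that the congruence forces equality, and that a power of two is a difference of two powers of two in only one way.

Add variables $A,B,N_1,\dots,N_4$, which brings the total to 56. We define two dynamic graphs on these variables.

- $\mathcal G_w$ is the stretched $\Gamma_0$ with the following edges for each $m$. Both $U_m\to A$ and $U_m'\to B$ have lags $\alpha_m,\beta_m$. The edge $N_m\to A$ has lags $\alpha_m-\varepsilon,\ \beta_m-\varepsilon$.
- $\mathcal G_{w,c}$ is the stretched $\Gamma_c$ with an edge $A\to B$ of lag $\varepsilon$ and, for each $m$, an edge $U_m'\to A$ with lags $\alpha_m-\varepsilon,\ \beta_m-\varepsilon$. The $N_m$ are isolated.

**4.3. Separation Facts.** Write $T_j^*$ for the last variable in each chain of relay pairs, so that $T_1^*=T_1'$, $T_2^*=T_2'$ and $T_3^*=T_3''$.

**Lemma 4.1.** *The separation facts of $\mathcal G_w$ certify*

(a) *$P_j^0\leadsto T_j^{\mu t}$ for all $t\in L_j$, and $M^0\leadsto Y^\mu$;*

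(b) *$U_m^0\leadsto A^{\alpha_m}$ and $U_m^0\leadsto A^{\beta_m}$.*

*They also include*

(c) *$B^{\alpha_m}\perp B^{\beta_m}\mid\{(U_m')^0\}$;*

(d) *$(T_j^*)^{\mu t}\perp(T_j^*)^{\mu t'}\mid\{Q_j^{\mu(t-\ell)}:\ell\in F_j\}$ for integers $t\not\equiv t'\pmod K$;*

(e) *$Z^{\mu t}\perp V^{\mu(t+\ell)}\mid\emptyset$ for all integers $t$ and all $\ell\in D$.*

*Proof.* In $\mathcal G_w$, nodes of $A$ and $B$ have no children, and we never condition on them. So they cannot be interior nodes of an open path. Neither can nodes of $N_m$, since none of our statements has two endpoints in $A$. Apart from endpoints in $A$ or $B$, an open path therefore stays in one sheet. Parts (a), (d) and (e) each use one level at a time, so we can check them in $\Gamma_0$, dropping the factor $\mu$.

(a) Let $j=1$ or $3$. Every path from $I^{-1}$ to $T_j^t$ has $R^0$ as a non-collider, and a directed such path exists. So Lemma 1.1(c) applies with $x=I^{-1}$ and $S=\emptyset$.

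Every path from $J^{-1}$ to $T_2^t$ has $Y^0$ or $M^{-1}$ as a non-collider, and some directed such path avoids $M^{-1}$. So we take $x=J^{-1}$ and $S=\{M^{-1}\}$.

Finally, $M^{-1}$ and $Y^1$ have a common ancestor in $E$. By Lemma 1.1(a), a path between them that is open given $M^0$ would reach $Y^1$ from a parent. The parent $M^0$ blocks it, and the parent $J^0$ has no other neighbor. So we take $x=M^{-1}$ and $S=\emptyset$.

(b) Let $\gamma\in\{\alpha_m,\beta_m\}$ and $x=U_m^{-\mu}$. Within a sheet, any two nodes of the same variable $Q_j$ have a common ancestor, in $E$ or in a mask. Hence so do $x$ and $U_m^0$, which gives $x\not\perp A^\gamma\mid\emptyset$. The offsets are distinct modulo $\mu$, so $U_m^0$ is the only parent of $A^\gamma$ in the sheet of $x$. Thus $x\perp A^\gamma\mid\{U_m^0\}$.

(c) An open path would pass through a parent of $B^{\alpha_m}$ and a parent of $B^{\beta_m}$ in the same sheet. Their times $\alpha_m-\gamma$ and $\beta_m-\gamma'$ would be congruent modulo $\mu$. By (4.1), both parents are $(U_m')^0$, which blocks the path.

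(d) A path from $(T_j^*)^t$ must begin by running backward along any edges of lag 0. It then meets a conditioned node of $Q_j$ as a non-collider, unless $j=3$ and it continues to $E^{t-1}$. In that case the path can move among nodes of $E$ in steps of $K$. It must leave them through a node of $M$, a node of $C_1$, or a node $T_3^{t+Ki}$ with $i\ne0$. None of these is an ancestor of an endpoint or of a node of $V$. By Lemma 1.1(a), the path is not open.

(e) This is Lemma 3.2. □

## 5. Undecidability of Backward Inference

**Theorem 5.1.** *Fix $u\ge3$. From an input $w$ of $\mathcal M$, one can compute a dynamic graph $\mathcal G_w$ at rate $u$, on a fixed set of 56 variables, in which $A$ does not cause $B$ and which has the following properties.*

1. *If $\mathcal M$ accepts $w$, some strict explanation of $\mathcal G_w$ contains the edge $A\to B$ with a lag of one step.*
2. *If $\mathcal M$ does not accept $w$, then $A$ causes $B$ in no finite weak explanation of $\mathcal G_w$.*
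3. *If $\mathcal M$ rejects $w$, then $A$ causes $B$ in no weak explanation of $\mathcal G_w$. Finitely many separation facts suffice to exclude it.*

The graph $\mathcal G_w$ of Section 4.2 is computable from $w$, and $A$ has no children in it. We divide the rest of the proof into two parts.

**5.1. Proof for Accepted Inputs.** By Lemma 2.1(a), there is a valid coloring $c$ that is eventually off. We claim that $\mathcal G_{w,c}$ and $\mathcal G_w$ have the same measured graph.

No edge added in Section 4.2 points into a sheet. So Lemma 3.3 gives agreement on the variables of the plan. The $N_m$ are isolated in both measured graphs, since in $\mathcal G_w$ the children of a measured $N_m$ are unmeasured and childless. It remains to compare the edges at $A$ and $B$. For $\mathcal G_w$ these are
$$U_m^t\to A^{t+\gamma},\qquad(U_m')^t\to B^{t+\gamma},\qquad A^{t+\alpha_m}\leftrightarrow A^{t+\beta_m},\tag{5.1}$$
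where $t\in\mathbb Z$ and $\gamma\in\{\alpha_m,\beta_m\}$. The bi-directed edge comes from $N_m^{t+\varepsilon}$.

In $\mathcal G_{w,c}$, the parents of measured nodes of $A$ are the unmeasured nodes $(U_m')^{t+\varepsilon}$ with $t\in\mathbb Z$. Each has the single parent $U_m^t$, which is measured, and has the children $A^{t+\alpha_m}$ and $A^{t+\beta_m}$. This produces the first and third kinds of edge in (5.1).

Only $(T_3')^{t+\varepsilon}$ has a further child, namely $(T_3'')^{t+2\varepsilon}$. That child and all its descendants have times congruent to $\varepsilon$ or $2\varepsilon$ modulo 1. Since $u\ge3$, they are unmeasured and produce nothing more. The child of a measured node of $A$ is also unmeasured and childless.

A measured node $B^t$ has the single parent $A^{t-\varepsilon}$. This parent is unmeasured and has no other child. Its own parents are the measured nodes $(U_m')^{t-\gamma}$. This produces the second kind of edge in (5.1), and nothing else. Part 1 follows.

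**5.2. Proof for the Remaining Inputs.** Consider a weak explanation in which $A^0\leadsto B^\lambda$. We construct a valid coloring from it. All ancestor relations below refer to this explanation. They are invariant under time shifts, and they include those certified in Lemma 4.1.

*Step 1: every relay pair is connected.* By Lemma 4.1(b), $U_m^{-\lambda}$ is an ancestor of $A^{\alpha_m-\lambda}$ and $A^{\beta_m-\lambda}$. It is therefore a common ancestor of $B^{\alpha_m}$ and $B^{\beta_m}$. Lemmas 4.1(c) and 1.1(b) give
$$U_m^{-\lambda}\leadsto(U_m')^0.\tag{5.2}$$

*Step 2: the paths from $P_j$ to $Q_j$ contain a coloring.* Let $k_1=k_2=1$ and $k_3=2$, so that $k_j$ relay pairs lead from $T_j$ to $T_j^*$. By Lemma 4.1(a) and (5.2),
$$P_j^{-k_j\lambda}\leadsto(T_j^*)^{\mu t}\qquad\text{for all }t\in L_j.$$
Define
$$X_j=\{x\in\mathbb Z: P_j^{-k_j\lambda}\leadsto Q_j^{\mu x}\}.$$
Take $t'=1+e_j(0,0)$, and let $t$ be $1+e_j(n,q)$ or $1+e_j(0,2q+1)$. Then $t,t'\in L_j$ and $t\not\equiv t'\pmod K$. By Lemmas 4.1(d) and 1.1(b), the set $X_j$ meets $\{t\}\ominus F_j$.

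The first choice of $t$ shows that $e_j(n,s)\in X_j$ for some color $s$. Let $c_j(n)$ be the least such color. The second choice shows that $e_j(0,s)\in X_j$ for some marker $s$.

*Step 3: the coloring is valid.* Let $x_j\in X_j$ for $j=1,2,3$. Then
$$R^{-2\lambda}\leadsto M^{\mu x_1-\lambda}\leadsto Y^{\mu(x_1+1)-\lambda}\leadsto Z^{\mu(x_1+1+x_2)}
\qquad\text{and}\qquad R^{-2\lambda}\leadsto V^{\mu x_3}.$$
The unknown lag $\lambda$ has cancelled from both endpoints. Since these endpoints have a common ancestor, Lemma 4.1(e) gives $x_3-x_1-x_2-1\notin D$. By Lemma 3.1(c), the colorings $c_1,c_2,c_3$ are equal and valid.

Suppose the explanation is finite. The lengths, in steps, of its directed paths from $R$ to $V$ form a regular language over one letter, and hence an eventually periodic set. So $X_3$ and $c_3$ are eventually periodic. Lemma 2.1(b) now shows that $\mathcal M$ accepts $w$. This proves part 2.

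If $\mathcal M$ rejects $w$, no valid coloring exists. By Lemma 2.1(c), the contradiction arises on a finite initial segment. Steps 1–3 use only finitely many separation facts to color that segment and verify the rules on it. This proves part 3. □

**5.3. Consequences.** To return to the order-one setting of [4], *subdivide* a dynamic graph: replace each lag of several steps by a chain of new unobserved variables. Each new variable has one parent and one child, so the marginal on the original measured nodes is unchanged.

Call a notion of explanation *admissible* if it allows only weak explanations, and allows each strict explanation or its subdivision. This covers known or unknown sampling rates, with or without hidden variables. It also covers explanations of Markov order one with any finite number of hidden variables.

**Corollary 5.2.** *Fix $u\ge3$.*

(a) *The backward inference problem is undecidable for every admissible notion of explanation.*

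(b) *Suppose an admissible notion allows only finite explanations. Then the graphs for which $A$ causes $B$ in no explanation do not form a recursively enumerable set. Hence no effective system of inference rules is both sound and complete.*

(c) *No computable function of $\mathcal G$ bounds the Markov order needed by a strict explanation in which $A$ causes $B$, when one exists. The same holds for the number of hidden variables needed by an order-one explanation with the same rate and marginal.*

*Proof.* A decision procedure would separate the accepted inputs of $\mathcal M$ from the rejected ones, by parts 1 and 3 of the theorem. This proves (a).

In (b), parts 1 and 2 show that $\mathcal G_w$ belongs to the set exactly when $w$ is not accepted. The accepted inputs are recursively enumerable and undecidable, so their complement is not recursively enumerable.

For (c), a computable bound would leave finitely many candidates, and each candidate can be tested. Indeed, the lengths of directed paths with unmeasured interior are recognized by finite automata that track time modulo $u$. The measured lag sets are obtained from these sets by finite unions and $\ominus$. They are therefore effectively definable in Presburger arithmetic, where equality is decidable. We could then decide whether $\mathcal M$ accepts $w$. □

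These are worst-case results, and the graphs use very long lags. They concern graphical information only, so they do not exclude identification under parametric assumptions such as those of [8]. The construction needs three distinct sampling phases, and the case $u=2$ remains open. So does the case in which every variable is known to have a one-step self-loop.
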